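# A Sharp Parameter Threshold for Graphon Approximations to Partition Functions of Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge Count Search (ECS) estimates the log partition function of an Exponential Random Graph Model (ERGM) by searching over Erdős–Rényi graphs. Searching over all block models instead gives the graphon formula of Chatterjee and Diaconis. In this paper, we determine how large the coefficient vector $\theta$ of the subgraph densities can be before even this refinement fails. For every fixed feature set containing the edge and a graph with two adjacent edges, and every fixed $c>0$, we construct parameters of norm at most $cn^3$ at which the error is $\Omega(n^2)$. This lower bound is optimal: for any fixed features and any signs, the graphon formula has error $o(n^2)$ whenever $\|\theta\|_1=o(n^3)$. Earlier general bounds required $\|\theta\|_1=o(n^{5/2})$. We also give a model at the cubic scale that is quasirandom and is not dominated by a few graphs, yet for which every variational bound with independent edges misses by $\Omega(n^2)$.

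## 1 Introduction

Network analysts use ERGMs to measure how strongly a network favors local patterns such as stars and triangles. Fitting an ERGM on $n$ nodes requires its partition function $Z(\theta)$, a sum over $2^{\binom n2}$ graphs. Deterministic approximations avoid the cost of sampling, so it matters where in the parameter space they can be trusted.

Pu, Choi, Hwang and Amir [Pu *et al.*, 2015] proposed the ECS approximation, which treats all graphs with the same number of edges as if they had the same subgraph densities. They argue that $\theta$ must reach order $n^2$ to be relevant, and that ECS is accurate unless a few graphs dominate the model. Their Lemma 4 shows that, given the edge count, subgraph densities concentrate at resolution $1/n$. This hints that such approximations could remain useful far above $n^2$, possibly up to $n^3$.

The error of ECS has two parts. The first arises when some block model beats every Erdős–Rényi graph. This can happen already at order $n^2$ [Chatterjee and Diaconis, 2013], and a wider search removes it. The second part is what remains after searching all block models, with any number of blocks. We call it the *residual error*. The best general bound we know of shows that it is $o(n^2)$ when $\|\theta\|_1=o(n^{5/2})$ [Eldan, 2018; Augeri, 2019].

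In this paper, we find the scale at which the residual error becomes comparable to the entropy of the model. Specifically, for fixed features we prove three results.

* If the features include the edge and a graph with two adjacent edges, the residual error can be $\Omega(n^2)$ with $\|\theta\|_1\le cn^3$, however small the constant $c$ is (Theorem 1).
* For all features and all signs, it is $o(n^2)$ when $\|\theta\|_1=o(n^3)$ (Theorem 2).
* In an explicit model with five features and $\|\theta\|_1=\Theta(n^3)$, ECS fails although the model is quasirandom and every graph has probability $e^{-\Omega(n^2)}$. There ECS also misjudges the number of dominant graphs by a factor $e^{\Omega(n^2)}$ (Theorem 3).

Section 2 fixes notation, and Section 3 gives the lower bound and its converse. Section 4 studies the explicit model, Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

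## 2 Background

Fix simple graphs $L_1,\dots,L_r$ with at most $k$ nodes each, where $3\le k\le n$, and let $L_i$ have $s_i$ edges. For a graph $g$ on $[n]$, let $\phi_i(g)$ be the fraction of the copies of $L_i$ in $K_n$ that lie in $g$. The ERGM is $p_\theta(g)=e^{\theta^T\phi(g)}/Z(\theta)$. Throughout,

$$N=\binom n2,\qquad \theta=N\xi,\qquad B=\|\xi\|_1 .$$

With $H(p)=-p\ln p-(1-p)\ln(1-p)$, the approximation of Pu *et al.* is

$$\mathrm{ECS}(\theta)=N\max_{u\in\{0,\dots,N\}}\Big\{\sum_i\xi_i(u/N)^{s_i}+H(u/N)\Big\}.$$

We encode $\xi$ by a multilinear polynomial $P$ in variables $a_e$, one for each edge of $K_k$. Average the monomial $\prod_{e\in L}a_e$ over the copies $L$ of $L_i$ in $K_k$, multiply by $\xi_i$, and sum over $i$. The resulting $P$ is invariant under permutations of the $k$ nodes. On the unit cube, $P$ and all its partial derivatives $\partial_SP$ are bounded by $B$.

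**Example:** For the triad model (edge, 2-star, triangle),

$$P=\tfrac{\xi_1}{3}(a_{12}+a_{13}+a_{23})+\tfrac{\xi_2}{3}(a_{12}a_{13}+a_{12}a_{23}+a_{13}a_{23})+\xi_3a_{12}a_{13}a_{23}.$$

A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space. Block models are the case of finite $\Omega$. Write $W[v_1,\dots,v_k]$ for the array $(W(v_i,v_j))_{i<j}$. For independent random points $v_i$, define

$$f(W)=\mathbb E\,P(W[v_1,\dots,v_k]),\qquad H(W)=\mathbb E\,H(W(v_1,v_2)),$$

$$f^*=\sup_Wf(W),\qquad \psi(\xi)=\sup_W\{f(W)+H(W)\}.$$

A *weighted graph* $A$ is a graphon on the uniform space $[n]$ with zero diagonal. Define $f_n(A)$ like $f(A)$, but with $k$ distinct random nodes. Then

$$f_n(g)=\xi^T\phi(g),\qquad |f_n(A)-f(A)|\le CB/n. \tag{1}$$

Here and below, $C$ denotes constants that depend only on $k$.

Let $\mathrm{Ent}$ denote Shannon entropy. The Gibbs variational principle states that

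$$\ln Z(\theta)=\max_X\{N\,\mathbb Ef_n(X)+\mathrm{Ent}(X)\}, \tag{2}$$

where $X$ ranges over random graphs on $[n]$. Taking independent edges with means $W(v_x,v_y)$, and averaging over $v_1,\dots,v_n$, gives $\ln Z(\theta)\ge N\psi(\xi)\ge\mathrm{ECS}(\theta)$. The residual error is

$$\Delta_n(\theta)=\ln Z(\theta)-N\psi(\xi)\ge0 .$$

If a constant graphon attains $\psi(\xi)$, rounding its value to a multiple of $1/N$ gives

$$\ln Z(\theta)-\mathrm{ECS}(\theta)=\Delta_n(\theta)+O(B+\ln n). \tag{3}$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms, and $\circ$ is the entrywise product.

## 3 Limits of Approximating Log Partition Functions

We first give the lower bound. The rest of the section shows that no construction can work with parameters of smaller order.

### 3.1 A Lower Bound at the Cubic Scale

**Theorem 1.** *Suppose the features include $K_2$ and a graph $L$ with two adjacent edges. Let $L$ have $s$ edges, and let $\omega>0$ be the fraction of its copies in $K_k$ that contain the edges $12$ and $13$. Let $\zeta$ give coefficient $s-\omega/2$ to $K_2$, coefficient $-1$ to $L$, and $0$ to the other features. Then for every fixed $c>0$,*

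$$\liminf_{n\to\infty}\ \Delta_n(cnN\zeta)/N>0 .$$

The proof does not need to identify the optimal graphon. Whatever it is, one can gain $\Omega(1/n)$ in $f_n$ at little cost in entropy, by correlating either pairs of adjacent edges or pairs of nodes.

If $L$ is a star or the rectangle, Jensen's inequality shows that a constant graphon attains $\psi(cn\zeta)$. Indeed, replacing $W$ by its mean cannot increase the density of $L$ or decrease $H(W)$. In these cases ECS loses only $O(n)$ by ignoring block models, and it still errs by $\Omega(n^2)$.

### 3.2 Weakly Correlated Near-Optimal Distributions

For the converse, we replace the ERGM by a distribution that nearly attains (2) and has weak correlations of every order.

**Lemma 1.** *For every $\delta\in(0,1]$ there is a random graph $X$ with mean $A$ such that:*

*(a) $\ln Z(\theta)\le N\,\mathbb Ef_n(X)+\sum_eH(A_e)+2\delta N$;*

*(b) every $A_e$ lies in $\{0,1\}\cup[\delta/2,1-\delta/2]$;*

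*(c) every multilinear polynomial $p$ in the $N$ edge variables satisfies*

$$\operatorname{Var}p(X)\le\sum_{S\ne\emptyset}\delta^{-|S|}\,\mathbb E\,(\partial_Sp(X))^2 .$$

Let $\kappa(S)$ be the joint cumulant of $(X_e)_{e\in S}$.

**Lemma 2.** *The covariance matrix of $X$ has operator norm at most $1/\delta$. For every edge $e$ and $1\le d\le\binom k2$,*

$$\sum_{|S|=d,\ e\notin S}\kappa(S\cup\{e\})^2\le C\delta^{-d}.$$

As a result, only correlations among three nodes are visible above resolution $1/n$. To express this, consider a weighted graph $A$ and a set $\Phi$ of edges of $K_n$, and let $\Phi(x)=\{y:xy\in\Phi\}$. For each node $x$ define symmetric $n\times n$ matrices by

$$Q_x(y,z)=\mathbf 1\{xy,xz\in\Phi\}\ \mathbb E\,\partial_{12}\partial_{13}P(A[x,y,z,x_4,\dots,x_k]),$$

$$Q'_x(y,z)=\mathbf 1\{xy,xz,yz\in\Phi\}\ \mathbb E\,\partial_{12}\partial_{13}\partial_{23}P(A[x,y,z,x_4,\dots,x_k]),$$

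where $x_4,\dots,x_k$ are independent and uniform in $[n]$.

**Lemma 3.** *Take $X$ and $A$ from Lemma 1, and let $\Phi=\{e:0<A_e<1\}$ and $U=X-A$. Put $\Sigma_x(y,z)=\mathbb EU_{xy}U_{xz}$ and $\Sigma'_x(y,z)=\mathbb EU_{xy}U_{xz}U_{yz}$. Then*

$$\mathbb Ef_n(X)=f(A)+\binom k3\frac1{n^3}\sum_x\big(3\langle Q_x,\Sigma_x\rangle+\langle Q'_x,\Sigma'_x\rangle\big)+O\big(\delta^{-k^2/4}B/n\big).$$

### 3.3 Bounding the 2-Star and Triangle Terms

For fixed $\delta$, Cauchy–Schwarz bounds the middle term by $O(B/\sqrt n)$, which only recovers the known range. We do better by using the fact that no graphon exceeds $f^*$. If the middle term were large, we could reproduce it, amplified by a large factor $\Lambda$, in a graphon built on a random sample of the nodes.

**Lemma 4.** *Let $A$ be a weighted graph with $\eta\le A_e\le1-\eta$ for $e\in\Phi$, where $0<\eta\le1/2$. If $\Lambda\ge1$ and $20\Lambda^3\le n$, then*

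$$\frac1{n^3}\sum_x\|Q_x\|_{\rm tr}\le\frac C{\eta^2}\Big(\frac{f^*-f(A)}\Lambda+\frac{B\Lambda^2}n\Big).$$

Adding random signs to $A$ turns triangle terms into 2-star terms, which gives the second estimate.

**Lemma 5.** *Under the same assumptions, let $\varepsilon$ be a symmetric matrix of independent uniform signs. Then*

$$\frac1{n^3}\sum_x\mathbb E\|\varepsilon\circ Q'_x\|_{\rm tr}\le\frac C{\eta^3}\Big(\frac{f^*-f(A)}\Lambda+\frac{B\Lambda^2}n\Big).$$

### 3.4 The Matching Upper Bound

**Theorem 2.** *Let $q=\max\{15,k^2/4\}$. For all features with at most $k$ nodes, all $n\ge k$, all $\theta$ and all $\delta\in(0,1]$,*

$$\Delta_n(\theta)/N\le3\delta+C\delta^{-q}(1+B)/n .$$

*In particular, for fixed features, $\Delta_n(\theta)=o(n^2)$ whenever $\|\theta\|_1=o(n^3)$.*

*Proof.* Use the notation of Lemma 3. By Lemma 2,

$$|\langle Q_x,\Sigma_x\rangle|\le\delta^{-1}\|Q_x\|_{\rm tr},\qquad \max_y\sum_z\Sigma'_x(y,z)^2\le C\delta^{-2}.$$

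We use the noncommutative Khintchine inequality [Lust-Piquard and Pisier, 1991] in its dual form. It states that real symmetric matrices $a_j,b_j$ and independent uniform signs $\varepsilon_j$ satisfy

$$\Big|\sum_j\operatorname{tr}(a_jb_j)\Big|\le C\,\Big\|\sum_jb_j^2\Big\|^{1/2}\ \mathbb E\Big\|\sum_j\varepsilon_ja_j\Big\|_{\rm tr}$$

with an absolute constant. For $j=\{y,z\}$, let $a_j$ and $b_j$ retain only the entries $(y,z)$ and $(z,y)$ of $Q'_x$ and $\Sigma'_x$, respectively. Then $\sum_jb_j^2$ is diagonal with entries $\sum_z\Sigma'_x(y,z)^2$. Hence

$$|\langle Q'_x,\Sigma'_x\rangle|\le C\delta^{-1}\,\mathbb E\|\varepsilon\circ Q'_x\|_{\rm tr}.$$

By Lemma 1(b), we may apply Lemmas 4 and 5 with $\eta=\delta/2$. Lemma 3 then gives, for some $C_0=C_0(k)\ge1$,

$$\mathbb Ef_n(X)\le f(A)+\frac{C_0}{\delta^4}\Big(\frac{f^*-f(A)}\Lambda+\frac{B\Lambda^2}n\Big)+C\delta^{-k^2/4}\frac Bn .$$

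Choose $\Lambda=C_0\delta^{-5}$, and suppose first that $20\Lambda^3\le n$. Then

$$\mathbb Ef_n(X)\le(1-\delta)f(A)+\delta f^*+C\delta^{-q}B/n .$$

We also have $N^{-1}\sum_eH(A_e)\le H(A)+1/n$, $f(A)+H(A)\le\psi(\xi)$ and $f^*+H(A)\le\psi(\xi)+\ln2$. Substituting these in Lemma 1(a) proves the claim.

If $n<20\Lambda^3$, then (1) gives $\Delta_n(\theta)/N\le\ln2+CB/n\le C\delta^{-15}(1+B)/n$. □

Theorems 1 and 2 together identify the threshold.

**Corollary 1.** *Fix features that include $K_2$ and a graph with two adjacent edges. For any positive sequence $b_n$,*

$$\sup_{\|\theta\|_1\le b_n}\Delta_n(\theta)=o(n^2)\quad\Longleftrightarrow\quad b_n=o(n^3).$$

By (3), ECS itself has error $o(n^2)$ whenever a constant graphon is optimal and $\|\theta\|_1=o(n^3)$. The star and rectangle cases of Theorem 1 show that this range cannot be extended to $cn^3$.

## 4 Case Study: A Signed Rectangle Model

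One might hope to cross the threshold by excluding models dominated by a few graphs, or by optimizing all $N$ edge probabilities at finite $n$. The following model rules out both remedies.

Give each pair of nodes the sign $\sigma_{xy}=+1$ if it is an edge and $-1$ otherwise, with $\sigma_{xx}=0$. Let $R(\sigma)$ be the average, over all rectangles in $K_n$, of the product of the four signs. Take as features the edge, the 2-star, two disjoint edges, the path with three edges, and the rectangle. Expanding the product shows that

$$\xi=cn\,(8,-16,-8,32,-16)\qquad\text{gives}\qquad \xi^T\phi(g)=cn\,(1-R(\sigma)).$$

As in [Pu *et al.*, 2015], let $\#(\mathbf h)$ count the graphs with feature vector $\mathbf h$, and let $\mathbf h'$ maximize $\theta^T\mathbf h+\ln\#(\mathbf h)$. Let $u'$ be the edge count of $\mathbf h'$. The derivation of ECS replaces $\ln\#(\mathbf h')$ by $NH(u'/N)$.

**Theorem 3.** *Fix $0<c\le1/5$. There is $\alpha>0$ such that the following hold for large $n$.*

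*(a) The maximum in (2) over random graphs with independent edges is $N(cn+\ln2)$. This equals $N\psi(\xi)$, and it equals $\mathrm{ECS}(\theta)+O(1)$.*

*(b) Every graph has probability at most $2^{-N}e^{5cN/2}$. The density of any fixed graph with $s$ edges tends to $2^{-s}$ in probability.*

*(c) Nevertheless, $\ln Z(\theta)\ge\mathrm{ECS}(\theta)+\alpha N$ and $\ln\#(\mathbf h')\le NH(u'/N)-\alpha N$.*

Switching to homomorphism densities does not repair the model. In that convention $R$ becomes $n^{-4}\operatorname{tr}(\sigma-I)^4$, which is at least $1/n$ for every graph by Cauchy–Schwarz. Then $\ln Z(\theta)\le N\psi(\xi)-cN$, so the formula errs by $\Omega(n^2)$ in the other direction.

## 5 Related Work

Chatterjee and Diaconis [2013] proved that $\ln Z/N\to\psi(\xi)$ for fixed $\xi$. Chatterjee and Dembo [2016, Theorem 1.7] allowed $B=o((n/\ln n)^{1/8})$ and asked for a wider range. Eldan [2018] bounded the Gaussian width of the gradients of an ERGM by $O(Bn^{3/2})$, and his partition function bound covers $B=o(n^{1/6})$. Eldan and Gross [2018] developed the accompanying structure theory. Combining Eldan's width estimate with [Augeri, 2019, Theorem 2.6] gives error $O(Bn^{3/2})$, which covers $B=o(n^{1/2})$.

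These quantitative results compare $\ln Z$ with the best bound from independent edges, which by (1) is within $O((1+B)n)$ of $N\psi(\xi)$. Theorem 2 extends the range to the optimal $B=o(n)$, although Augeri's error bound is smaller when $B$ is small. For penalties of a single sign, hypergraph containers [Balogh *et al.*, 2015; Saxton and Thomason, 2015] and the entropy method of Kozma and Samotij [2023] also reach beyond gradient complexity. Our setting allows cancellation between features.

Spending a little entropy to weaken correlations is an established idea [Austin, 2018; Jain *et al.*, 2019; Eldan, 2020]. Lemma 1 combines it with the link between strong data processing and maximal correlation [Ahlswede and Gács, 1976]. Its reward for constant coordinates resembles the dense restrictions of Göös *et al.* [2016]. Lemma 2 iterates a Poincaré-type inequality in the manner of Adamczak and Wolff [2015].

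Lemma 4 uses Gaussian rounding, familiar from quadratic programming [Charikar and Wirth, 2004]. It also uses the fact that sampling $m$ nodes biases densities by only $O(1/m)$, as in finite de Finetti theorems [Lauritzen *et al.*, 2017].

## 6 Conclusions

For fixed features that include the edge and a graph with two adjacent edges, the block model refinement of ECS is uniformly accurate to $o(n^2)$ exactly on parameter balls of radius $o(n^3)$. At the cubic scale, neither quasirandomness nor the absence of dominant graphs guarantees accuracy. We have not optimized the exponent $q$ in Theorem 2, and we do not determine the exact rate at which the error vanishes below the threshold.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Let $P,f,f_n,f^*$ correspond to $\xi=\zeta$. The space of graphons is compact in the cut metric and $f$ is continuous on it [Lovász, 2012], while $H$ is upper semicontinuous [Chatterjee and Varadhan, 2011]. So among the maximizers of $f$ there is one, $W$, of largest entropy.

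If $W_b$ attains $\psi(b\zeta)$, then $f(W_b)\ge f^*-(\ln2)/b$. Every limit point as $b\to\infty$ therefore maximizes $f$, and

$$\psi(b\zeta)\le bf^*+H(W)+o(1).$$

By (2), it suffices to find random graphs $X$ for which

$$cn\,(\mathbb Ef_n(X)-f^*)+\mathrm{Ent}(X)/N-H(W) \tag{4}$$

has a positive lower limit. Note that $W$ is not almost everywhere $1$, because $(s-\omega/2)p-p^s$ has negative derivative at $p=1$.

**Case 1: $W>0$ almost everywhere.** The function $V=W(1-W)$ has positive integral, so $\mathbb E\,V(v_1,v_2)V(v_1,v_3)>0$ by Cauchy–Schwarz. Since $\omega>0$, we have $\partial_{12}\partial_{13}P(W[v_1,\dots,v_k])<0$ almost surely. Hence

$$\beta=-\mathbb E\big[V(v_1,v_2)V(v_1,v_3)\,\partial_{12}\partial_{13}P(W[v_1,\dots,v_k])\big]>0 .$$

At each node of $K_n$, pair up the edges going to larger nodes, leaving at most one over. This gives a family $\mathcal M$ of $N/2-O(n)$ edge-disjoint 2-stars.

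Draw $v_1,\dots,v_n$ independently. Given these points, start from independent edges with means $W(v_x,v_y)$, and let $U_e$ be the centered edge indicators. For $0<t<1$, let $X$ have density

$$\prod_{\{e,e'\}\in\mathcal M}(1-tU_eU_{e'})$$

with respect to that law. Single edges keep their means. Each pair has mutual information at most its $\chi^2$-divergence, which is at most $t^2$. Thus $\mathrm{Ent}(X)\ge N(H(W)-t^2)$.

A random set of $k$ nodes contains $\Theta(1/n)$ members of $\mathcal M$ in expectation. If it contains $j$ members, expanding the density shows that $P$ has mean $f^*+jt\beta+O(jt^2)$ on it. So (4) is at least $c(\beta't-Ct^2)-t^2$ for some $\beta'>0$ independent of $n$ and $t$. This is positive for small fixed $t$.

**Case 2: $W=0$ on a set of positive measure.** Let $h_j=\mathbb E[P(W[v_1,\dots,v_k])\mid v_1,\dots,v_j]$. Reweight $\Omega$ by a density $1+t\varphi$, with $\varphi$ bounded and of mean zero. This changes $f(W)$ to

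$$f^*+\sum_{j\ge1}\binom kjt^j\,\mathbb E[h_j\,\varphi(v_1)\cdots\varphi(v_j)].$$

The expression has a local maximum at $t=0$, so $h_1=f^*$ almost everywhere.

Suppose that $h_2=f^*$ almost everywhere as well. Then the cubic coefficient must vanish for every $\varphi$. By polarization, $h_3-f^*$ is orthogonal to all products of three bounded mean-zero functions. Since $h_2=f^*$, it is also orthogonal to products with a constant factor. Hence $h_3=f^*$ almost everywhere.

However, for each copy of $L$, the quantity $\sum_{e\in L}a_e-\prod_{e\in L}a_e$ is at most $s-1$, and at most $s-2$ if two of its variables vanish. So $a_{12}=a_{13}=0$ implies

$$P\le s-1-\omega<s-1-\omega/2=f(1)\le f^* .$$

By Cauchy–Schwarz, $W(v_1,v_2)=W(v_1,v_3)=0$ has positive probability. This contradicts $h_3=f^*$. Therefore $\operatorname{Var}h_2>0$.

Fix a small $t>0$. Draw the pairs $(v_{2i-1},v_{2i})$ independently with density $1+t(h_2-f^*)$, and draw any leftover point independently. The marginals are unchanged because $h_1=f^*$. Given the points, let $X$ have independent edges with means $W(v_x,v_y)$. Then $\mathrm{Ent}(X)\ge(N-n)H(W)$.

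A random set of $k$ nodes contains exactly one of the pairs with probability $\Theta(1/n)$, and then $P$ has mean $f^*+t\operatorname{Var}h_2$. It contains more than one with probability $O(n^{-2})$. Otherwise $P$ has mean $f^*$. So (4) again has a positive lower limit. □

### A.2 Proof of Lemma 1

*Proof.* For a law $\nu$ of $X$ on $\{0,1\}^N$, let $\tilde\nu$ be the law of $Y=X+\delta^{-1/2}G$, where $G$ is an independent standard Gaussian vector. Let $\gamma$ be the law of $\delta^{-1/2}G$. By convexity of relative entropy, $0\le D(\tilde\nu\|\gamma)\le\delta N/2$. Let $z(\nu)$ be the number of coordinates that are constant under $\nu$.

Choose $\nu$ to maximize the upper semicontinuous function

$$J(\nu)=N\,\mathbb E_\nu f_n+\mathrm{Ent}(\nu)+2D(\tilde\nu\|\gamma)+\delta z(\nu).$$

By (2), $J(\nu)\ge\ln Z(\theta)$. Subadditivity of entropy now gives (a).

For any law $\nu'\ll\nu$, direct expansion gives

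$$J(\nu')-J(\nu)=\lambda(\nu'-\nu)-D(\nu'\|\nu)+2D(\tilde\nu'\|\tilde\nu)+\delta\,(z(\nu')-z(\nu))$$

with $\lambda$ linear. Consider $\nu'=(1+t\varphi)\nu$, where $\mathbb E_\nu\varphi=0$ and $t$ is small and of either sign. Then $z$ is unchanged and both divergences are $O(t^2)$. Maximality forces the linear term to vanish. Hence, for all $\nu'\ll\nu$,

$$2D(\tilde\nu'\|\tilde\nu)+\delta\,(z(\nu')-z(\nu))\le D(\nu'\|\nu). \tag{5}$$

If $0<A_e<1$, let $\nu'$ be $\nu$ conditioned on either value of $X_e$. Then (5) shows that this value has probability at most $e^{-\delta}\le1-\delta/2$. This proves (b).

For $\nu'=(1+t\varphi)\nu$ we have $d\tilde\nu'/d\tilde\nu=1+t\,\mathbb E[\varphi(X)\mid Y]$. The second-order terms of (5) give

$$\mathbb E\big(\mathbb E[\varphi(X)\mid Y]\big)^2\le\tfrac12\,\mathbb E\varphi(X)^2 .$$

Take $\varphi=p-\mathbb Ep(X)$ and $v=\operatorname{Var}p(X)$. Multilinearity gives $\mathbb E[p(Y)\mid X]=p(X)$, so

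$$v=\mathbb E[\varphi(X)\varphi(Y)]\le\sqrt{v/2}\,\sqrt{\operatorname{Var}p(Y)} .$$

Thus $2v\le\operatorname{Var}p(Y)$. Expanding $p(Y)$ in the orthonormal monomials of $G$ gives $\operatorname{Var}p(Y)=v+\sum_{S\ne\emptyset}\delta^{-|S|}\mathbb E(\partial_Sp(X))^2$. This proves (c). □

### A.3 Proof of Lemma 2

*Proof.* The covariance bound is Lemma 1(c) for linear $p$. For the cumulants, use the Wick polynomials

$$w_S(x)=\Big(\prod_{e\in S}\frac{\partial}{\partial t_e}\Big)\frac{e^{\langle t,x\rangle}}{\mathbb Ee^{\langle t,X\rangle}}\Big|_{t=0}.$$

They are multilinear, with $w_\emptyset=1$ and $\mathbb Ew_S(X)=0$ for $S\neq\emptyset$. The derivative $\partial_Tw_S$ equals $w_{S\setminus T}$ if $T\subseteq S$, and is zero otherwise. For $e\notin S$, we have $\mathbb E[X_ew_S(X)]=\kappa(S\cup\{e\})$.

We claim that every $p=\sum_{|S|=d}a_Sw_S$ satisfies $\mathbb Ep(X)^2\le C\delta^{-d}\sum_Sa_S^2$. This is clear for $d=0$. For $d\ge1$, Lemma 1(c) and induction give

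$$\mathbb Ep(X)^2\le\sum_{1\le|T|\le d}\delta^{-|T|}\,C\delta^{-(d-|T|)}\sum_{S\supseteq T}a_S^2\le 2^dC\delta^{-d}\sum_Sa_S^2 .$$

Now take $a_S=\kappa(S\cup\{e\})$ for $e\notin S$, and $a_S=0$ otherwise. Then $\sum_Sa_S^2=\mathbb E[X_ep(X)]\le(C\delta^{-d}\sum_Sa_S^2)^{1/2}$, which gives the bound. □

### A.4 Proof of Lemma 3

*Proof.* Let $\iota:[k]\to[n]$ be a uniform injection. Multilinearity gives

$$\mathbb Ef_n(X)=\sum_{S\subseteq E(K_k)}\mathbb E_\iota\Big[\partial_SP(A[\iota])\ \mathbb E\prod_{e\in\iota S}U_e\Big].$$

The inner moment is the sum of $\prod_I\kappa(\iota I)$ over all partitions of $S$ into blocks $I$ with at least two edges each.

If $I$ spans $v$ nodes, then $\iota I$ equals any given edge set with probability at most $Cn^{-v}$. Summing Lemma 2 over $e$ yields

$$\mathbb E_\iota\,\kappa(\iota I)^2\le C\delta^{-|I|}n^{2-v}.$$

Every block spans at least three nodes, and all these cumulants are bounded by $C$. By Cauchy–Schwarz, a partition with two or more blocks contributes $O(\delta^{-|S|/2}B/n)$. The same holds for a single block spanning at least four nodes.

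What remains is $S=\emptyset$, the $3\binom k3$ 2-stars and the $\binom k3$ triangles. Replacing $\iota$ by independent uniform nodes in these terms costs $O(B/n)$. Since $U$ vanishes outside $\Phi$ and $|S|\le k^2/2$, the formula follows. □

### A.5 Proof of Lemma 4

*Proof.* We construct a random graphon whose value of $f$ exceeds $f(A)$ by a multiple of the trace norms.

**The graphon.** Let $m=\lfloor n/(20\Lambda^3)\rfloor$, so that $1/m\le40\Lambda^3/n$. Let $M$ be a uniform $m$-subset of $[n]$. Put $T_x=\Lambda\operatorname{sgn}(Q_x)$, where $\operatorname{sgn}$ acts on eigenvalues and $\operatorname{sgn}0=0$. The matrix $T_x$ is symmetric, supported on $\Phi(x)^2$, and has norm at most $\Lambda$.

A random *marked node* $w$ is, with equal probabilities, a *hub* with label uniform in $M$ or an *ordinary node* with label uniform in $[n]$. If $w$ has label $y$, define $a_x(w)\in\mathbb R^M$ by

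$$a_x(w)=\mathbf 1\{y\in\Phi(x)\}\,\mathbf e_y\ \ \text{(hub)},\qquad a_x(w)=(T_x(y,u))_{u\in M}\ \ \text{(ordinary)},$$

where $\mathbf e_y$ is a coordinate vector. In both cases $a_x(w)=0$ unless $xy\in\Phi$. For every $M$,

$$\big\|\mathbb E_w\,a_x(w)a_x(w)^T\big\|\le\frac1{2m}+\frac{\Lambda^2}{2n}\le\frac1m. \tag{6}$$

A point of our probability space is a pair $(w,G)$. Here $G$ is a standard Gaussian vector in $\mathbb R^M$ if $w$ is ordinary, and $G=0$ if $w$ is a hub. For two points with labels $x,x'$, set

$$W_M\big((w,G),(w',G')\big)=A_{xx'}+\tfrac\eta2\sin\langle G,a_x(w')\rangle+\tfrac\eta2\sin\langle G',a_{x'}(w)\rangle .$$

This takes values in $[0,1]$, so $f(W_M)\le f^*$.

We need one sampling fact. Draw $2k$ marked nodes independently given $M$. After averaging over $M$, their labels are within total variation distance $C/m$ of independent uniform labels. Indeed, their joint law is invariant under permutations of $[n]$, and they are distinct with probability $1-O(1/m)$.

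**Reduction to 2-stars.** Consider $k$ independent points $(w_i,G_i)$ with labels $x_i$. Expand $P$ around $A[x_1,\dots,x_k]$. The terms are indexed by oriented subgraphs of $K_k$, where an arc $i\to j$ stands for the factor $\frac\eta2\sin\langle G_i,a_{x_i}(w_j)\rangle$. A term vanishes if an arc leaves a hub. After averaging over the Gaussians, an ordinary node with label $x$ and out-degree $d\ge1$ contributes $(\eta/2)^d$ times

$$\mu_x(w_{j_1},\dots,w_{j_d})=\mathbb E_G\prod_{l=1}^d\sin\langle G,a_x(w_{j_l})\rangle .$$

This factor is bounded by $1$ and vanishes for odd $d$. Given $x$ and $M$, its mean square over the marked nodes is $\mathbb E\,\chi(G,G')^d$, where $G,G'$ are independent standard Gaussians and

$$\chi(G,G')=\mathbb E_w\sin\langle G,a_x(w)\rangle\sin\langle G',a_x(w)\rangle .$$

As a function of $G$, $\chi$ is odd, and by (6) it is $m^{-1/2}$-Lipschitz. Gaussian concentration shows that the factor has $L^2$ norm at most $Cm^{-d/4}$.

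Consequently a term is $O(B/m)$ if some out-degree is at least four. By Cauchy–Schwarz, the same holds if two nodes have positive out-degree. The empty subgraph contributes $f(A)+O(B/m)$ on average, by the sampling fact. Thus

$$\mathbb Ef(W_M)=f(A)+\tfrac34\tbinom k3\eta^2\,\mathbb E\big[\mathbf 1\{w_1\text{ ordinary}\}\,\mu_{x_1}(w_2,w_3)\,\partial_{12}\partial_{13}P(A[x_1,\dots,x_k])\big]+O(B/m).$$

Next we replace the derivative by $Q_{x_1}(x_2,x_3)$. Let

$$F=\mathbf 1\{x_2,x_3\in\Phi(x_1)\}\,\partial_{12}\partial_{13}P(A[x_1,\dots,x_k])-Q_{x_1}(x_2,x_3),$$

and let $\bar F=\mathbb E[F\mid M,w_1,w_2,w_3]$. Then $\mathbb E\bar F^2=\mathbb E[FF']$, where $F'$ uses fresh copies of $w_4,\dots,w_k$. This expectation would be zero for independent uniform labels, so it is $O(B^2/m)$. Since $\mu_{x_1}(w_2,w_3)$ has $L^2$ norm $O(m^{-1/2})$, the replacement costs $O(B/m)$.

When $w_1$ is ordinary, $x_1$ is uniform and independent of $(M,w_2,w_3)$. It therefore suffices to prove that, for each fixed $x$ and marked nodes $w,w'$ with labels $y,z$,

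$$\mathbb E\big[\mu_x(w,w')\,Q_x(y,z)\big]\ge\frac{\Lambda}{20n^2}\|Q_x\|_{\rm tr}-\frac{CB}m. \tag{7}$$

Indeed, (7) and $\mathbb Ef(W_M)\le f^*$ give $\eta^2\Lambda\,n^{-3}\sum_x\|Q_x\|_{\rm tr}\le C(f^*-f(A)+B/m)$, which is the lemma.

**Proof of (7).** Drop the subscript $x$, and write $a=a(w)$ and $a'=a(w')$. Then

$$\mu(w,w')=e^{-(|a|^2+|a'|^2)/2}\sinh\langle a,a'\rangle .$$

For $t\ge0$ we have $e^{-t}(\sinh t-t)\le t^2$. So replacing $\sinh\langle a,a'\rangle$ by $\langle a,a'\rangle$ changes $\mu$ by at most $\langle a,a'\rangle^2$. By (6), the mean of this error is $\|\mathbb E_waa^T\|_F^2\le1/m$. We make the replacement, and write

$$D_M(y)=\exp\Big(-\tfrac12\sum_{u\in M}T(y,u)^2\Big).$$

*Two hubs.* Here $\langle a,a'\rangle=0$ unless the labels coincide. The contribution is $O(B/m)$.

*One ordinary node $y$ and one hub $z$* (probability $1/2$). The modified $\mu$ equals $e^{-1/2}T(y,z)D_M(y)$. The pair $(y,z)$ is uniform, and $M$ is uniform among the $m$-sets containing $z$. Put

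$$\bar D(y)=\mathbb ED_M(y)\ge1-\frac{m\Lambda^2}{2n}\ge\frac12 .$$

We can condition a uniform $M$ to contain $z$ by exchanging a random element for $z$ when necessary. This coupling gives

$$\big|\mathbb E[D_M(y)\mid z\in M]-\bar D(y)\big|\le\min\{1,T(y,z)^2\}+\Lambda^2/n .$$

Multiplied by $|T(y,z)|$, the right side is at most $T(y,z)^2+\Lambda^3/n$, whose average is at most $1/m$. The matrix $QT=\Lambda|Q|$ has nonnegative diagonal. So, up to $O(B/m)$, the contribution is

$$\frac{e^{-1/2}}{2n^2}\sum_y\bar D(y)\,(QT)(y,y)\ge0.15\,\frac{\Lambda}{n^2}\|Q\|_{\rm tr}.$$

*Two ordinary nodes* (probability $1/4$). The contribution is $\langle Q,\Gamma\rangle/(4n^2)$, where

$$\Gamma(y,z)=\mathbb E\sum_{u\in M}D_M(y)T(y,u)T(z,u)D_M(z).$$

Let $\tilde T(y,u)=T(y,u)e^{-T(y,u)^2/2}$. Write $M=M'\cup\{u\}$, where $M'$ is a uniform $(m-1)$-set and $u$ is uniform outside it. Viewing $D_{M'}$ as a diagonal matrix, we get

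$$0\preceq\Gamma\preceq\frac m{n-m+1}\,\mathbb E\big[D_{M'}\tilde T\tilde T^TD_{M'}\big].$$

Since $|\tilde T(y,u)-T(y,u)|\le T(y,u)^2$, the symmetric matrix $\tilde T-T$ has absolute row sums at most $\Lambda^2$. Thus $\|\tilde T\|\le2\Lambda^2$ and $\|\Gamma\|\le8m\Lambda^4/n\le0.4\Lambda$. The contribution is at least $-0.1\,\Lambda\|Q\|_{\rm tr}/n^2$.

Adding the three cases proves (7). □

### A.6 Proof of Lemma 5

*Proof.* Let $A^\varepsilon_e=A_e+\frac\eta2\varepsilon_e\mathbf 1\{e\in\Phi\}$. Let $Q_x^\varepsilon$ be the 2-star matrices of $A^\varepsilon$, with the same $\Phi$. Lemma 4 applies to $A^\varepsilon$ with $\eta/2$ in place of $\eta$. By multilinearity and (1), $\mathbb Ef(A^\varepsilon)=f(A)+O(B/n)$.

Write $\partial_{12}\partial_{13}P=P_0+a_{23}P_1$. Both $P_0$ and $P_1$ involve only edges that meet $\{4,\dots,k\}$. For distinct $x,y,z$, let $\bar P_i(A)$ be the average of $P_i(A[x,y,z,x_4,\dots,x_k])$. Then

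$$\mathbb E\big(\bar P_i(A^\varepsilon)-\bar P_i(A)\big)^2\le CB^2/n .$$

To see this, expand the square using two independent copies of $(x_4,\dots,x_k)$. With probability $1-O(1/n)$ all the labels are distinct. In that case the two factors have mean zero and depend on disjoint sets of signs.

It follows that

$$Q_x^\varepsilon=Q_x+\tfrac\eta2\,\varepsilon\circ Q'_x+Y_x,\qquad \mathbb E\|Y_x\|_F^2\le CB^2n,$$

where we bound the $n$ diagonal entries of $Y_x$ by $2B$. Hence $\mathbb E\|Y_x\|_{\rm tr}\le\sqrt n\,\mathbb E\|Y_x\|_F\le CBn$. The triangle inequality and Lemma 4, applied to both $A$ and $A^\varepsilon$, finish the proof. □

### A.7 Proof of Theorem 3

*Proof.* For any symmetric matrix $Y$ with zero diagonal, counting closed walks gives

$$n(n-1)(n-2)(n-3)\,R(Y)=\operatorname{tr}Y^4-2\sum_x\Big(\sum_yY_{xy}^2\Big)^2+\sum_{x,y}Y_{xy}^4 . \tag{8}$$

If all $|Y_{xy}|\le1$ and $n$ is large, this implies $-nR(Y)\le\frac5{2N}\sum_eY_e^2$.

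Let $Y$ be the matrix of mean signs of a random graph with independent edges. Since $H(\frac{1+y}2)\le\ln2-y^2/2$ and $c\le1/5$, the best choice in (2) is $Y=0$. Its value is $N(cn+\ln2)$. The maximum over independent edges is at least $N\psi(\xi)$ by the averaging argument after (2), and the constant graphon $1/2$ attains the same value. Taking $u=\lfloor N/2\rfloor$ in ECS completes (a).

For $Y=\sigma$, the same bound gives $\xi^T\phi(g)\le cn+5c/2$. Together with $\ln Z(\theta)\ge N(cn+\ln2)$, this proves the first claim of (b).

**A better distribution.** Take disjoint node sets $V_1,\dots,V_4$ of size $\ell=\lfloor n/4\rfloor$. Call the pairs between $V_1$ and $V_4$ *biased*, and give all other pairs independent uniform signs. For $x\in V_1$ and $y\in V_4$ put

$$h_{xy}=\frac1\ell\sum_{z\in V_2,\ z'\in V_3}\sigma_{xz}\sigma_{zz'}\sigma_{z'y}.$$

Given the unbiased signs, draw the biased ones independently with means $-t\sin h_{xy}$, where $0<t<1$. The entropy is at least $N(\ln2-t^2)$. We sum the expected sign products of the rectangles according to their number of biased pairs.

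*None or three.* A rectangle with none has mean zero. Exactly three is impossible.

*One.* If $xy$ is the biased pair, the mean vanishes unless the other three signs occur in $h_{xy}$. The total is $-t\ell^3\,\mathbb E[h_{xy}\sin h_{xy}]$. Since $\ell h_{xy}$ is distributed as a sum of $\ell^2$ independent signs, the expectation tends to $e^{-1/2}$.

*Two.* If the biased pairs are disjoint, the rectangle has a pair inside $V_1$ and its mean is zero. Otherwise, by symmetry, let them be $xy$ and $x'y$, with fourth node $z\notin V_4$. The mean is zero if $z\in V_1$. For other $z$, condition on the collection $\mathcal F$ of signs not meeting $V_1$. The mean is then $t^2\,\mathbb E(\mathbb E[\sigma_{xz}\sin h_{xy}\mid\mathcal F])^2$. Bessel's inequality bounds the sum over $z$ by $t^2$, so the total is $O(t^2n^3)$.

*Four.* Let the nodes be $x,x'\in V_1$ and $y,y'\in V_4$. Condition on the signs from $x,x'$ to $V_2$ and from $y,y'$ to $V_3$, and put

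$$\beta=\frac1\ell\sum_{z\in V_2}\sigma_{xz}\sigma_{x'z},\qquad \beta'=\frac1\ell\sum_{z\in V_3}\sigma_{yz}\sigma_{y'z}.$$

The four variables $h$ are now linear forms in $\ell^2$ independent signs, with coefficients $\pm1/\ell$. Write the sines as exponentials and use $\cos(a/\ell)=e^{-a^2/(2\ell^2)}+O(\ell^{-4})$ for $|a|\le4$. The conditional mean of the product of the four sines becomes $\Psi(\beta,\beta')+O(\ell^{-2})$. Here $\Psi$ is the same mean for centered Gaussians with covariance

$$\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}\otimes\begin{pmatrix}1&\beta'\\ \beta'&1\end{pmatrix}.$$

The function $\Psi$ is smooth, even in each argument, and zero at the origin. It is therefore $O(\beta^2+\beta'^2)$, with mean $O(1/\ell)$. The total is $O(t^4n^3)$.

There are $\Theta(n^4)$ rectangles, so $-n\,\mathbb ER(\sigma)\ge c_1t-Ct^2$ for an absolute constant $c_1>0$. Taking $t$ small and fixed in (2) gives

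$$\ln Z(\theta)\ge N(cn+\ln2+\alpha_1)$$

for some $\alpha_1>0$. This is the first claim of (c).

**The dominant graphs.** Let $\mathcal S$ be the set of graphs with $-cnR(\sigma)\ge\alpha_1/2$. By the last bound, its complement has probability at most $e^{-\alpha_1N/2}$ under the model. Membership in $\mathcal S$ depends only on the feature vector. There are polynomially many feature vectors and $\mathbf h'$ is a most probable one, so all graphs with feature vector $\mathbf h'$ lie in $\mathcal S$.

By (8), graphs in $\mathcal S$ satisfy $\operatorname{tr}\sigma^4\le(2-\alpha_2)n^3$ for some $\alpha_2>0$. Hence $\|\sigma\|\le2n^{3/4}$, and their cut distance from the constant graphon $1/2$ is $O(n^{-1/4})$. Continuity of subgraph densities in the cut metric gives the rest of (b), and also $u'/N\to1/2$.

Finally, choose a convex Lipschitz function $\varphi$ with $0\le\varphi(x)\le x^4$ everywhere and $\varphi(x)=x^4$ on $[-2,2]$. For independent uniform signs, the mean of $n^{-1}\operatorname{tr}\varphi(\sigma/\sqrt n)$ tends to $2$ by Wigner's theorem. For convex Lipschitz $\varphi$ and bounded independent entries, this statistic deviates from its mean by a fixed amount with probability $e^{-\Omega(n^2)}$ [Guionnet and Zeitouni, 2000, Theorem 1.1]. On $\mathcal S$ it is at most $2-\alpha_2$. Therefore

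$$\#(\mathbf h')\le|\mathcal S|\le2^Ne^{-\Omega(n^2)}.$$

Since $H(u'/N)\to\ln2$, the second claim of (c) follows. □
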